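\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newenvironment{myproof}{\par\smallskip\noindent\emph{Proof.} }{\hfill$\diamond$\par\medskip}
\newcommand{\bid}{\mathrm{bid}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\dn}{^{\downarrow}}

\begin{document}
\title{Fair Division of Additive Mixed Manna by Parts with Constant Overall Envy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fair Division by Parts with Constant Overall Envy}
\institute{}
\maketitle

\begin{abstract}
We study indivisible items that are partitioned into parts, such as days or categories, and must be divided fairly both within every part and as a whole. Utilities are additive and may have any sign. We prove that there is always a complete allocation with two guarantees. On every part, it is envy-free up to one item from each of the two compared bundles, and hence EF1 on every part that has only goods or only bads. On the whole, it is envy-free up to 17 items of the envious agent and 14 items of the envied agent. If all items are goods, we obtain EF1 on every part and envy-freeness up to 7 goods on the whole. These constants do not depend on the numbers of agents, items or parts. The proof uses a fixed point and does not give a polynomial-time algorithm. Whether EF1 can hold on every part and also on the whole remains open.
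\end{abstract}

\section{Introduction}\label{sec:intro}

Items that have to be shared often come in parts. A food bank receives several deliveries, a rota covers several days, and an estate contains assets and duties of several kinds. Agents then judge an allocation twice: within each part, and in total. Aleksandrov and Walsh \cite{aw19} made this a formal requirement for \emph{mixed manna}, i.e.\ indivisible items whose utilities may have any sign. Their \emph{X-Y-Z fairness} asks for a property X on all items, a property Y on the items that someone likes, and a property Z on the items that everyone dislikes. They showed that envy-freeness up to any item cannot be guaranteed in all three places, and asked what can be guaranteed with general utilities.

They later obtained a version of this requirement for envy-freeness up to one item (EF1) \cite{aw20}. The agents pick the bads in one order and the remaining items in the reverse order \cite{aziz19}, so that the two advantages cancel. This argument is tied to two parts. With more parts, every part may add one item to the envy of an agent for another, and there are $n(n-1)$ such envies to control at once.

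The question for an arbitrary partition was taken up by Cookson, Ebadian and Shah \cite{ces25}, whose parts are the days on which goods arrive. For general additive utilities, they combined EF1 on every day with proportionality up to one good overall. The latter property does not bound the envy between two agents. We know of no earlier result that allocates all goods, keeps EF1 on every part and bounds the overall envy by an absolute number of goods.

We prove such a bound, and we extend it to bads and to mixed manna. Thus, fairness on the parts never forces envy to accumulate, however many agents and parts there are.

\section{Our results}\label{sec:results}

Our results hold for any number of agents with additive utilities and any partition of the items. All items are allocated. We write EF$[k,l]$ if envy disappears after removing at most $k$ items from the envious agent and at most $l$ items from the envied agent.

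\begin{itemize}
\item \emph{Mixed manna}: Some allocation is EF$[1,1]$ on every part and EF$[17,14]$ on the whole (Theorem~\ref{thm:mixed}). It is EF1 on every part that has only goods or only bads.\\
\item \emph{Goods}: Some allocation is EF1 on every part and EF7 on the whole (Theorem~\ref{thm:goods}).\\
\item \emph{Bads}: Some allocation is EF1 on every part and EF17 on the whole (Corollary~\ref{cor:bads}).
\end{itemize}

We divide each part by a sequence of weighted matchings with prices, and we look for weights at which all agents pay nearly the same total. An optimal matching can jump along a long cycle when the weights change. We smooth such jumps by letting agents make additional bids, but this leaves some items without an owner. The main difficulty is to place these items while keeping EF1 on their parts, and without giving many of them to one agent.

For this purpose, a few agents in each affected part become \emph{helpers}. They pick last, pay nothing and share the items left over. We give a continuous schedule under which every part has enough helpers and every agent helps in at most six parts (three with goods).

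These are existence results. We do not reach EF1 on the whole, and we do not claim that the constants are optimal.

\section{Related work}\label{sec:work}

One line of work asks for fairness on several sets of items at once. EF1 goes back to \cite{budish11,lipton04}, and EF$[1,1]$ is from \cite{shoshan23}. Besides the result above, Cookson et al.\ \cite{ces25} obtained EF1 on every day and overall for two agents, and for agents who rank the goods identically. Their daily guarantee is an ordinal strengthening of EF1, which we do not obtain. Igarashi et al.\ \cite{ilnn24} studied identical days. EF1 on every prefix of a sequence of items is impossible for three or more agents, with goods \cite{he19} and with bads \cite{chen26}. For goods, Chen \cite{chen26} gave a $1/(n-1)$-approximation of it. Biswas and Barman \cite{bb18} obtained EF1 for goods when the \emph{number} of goods from each category is constrained. Their method exchanges whole bundles, which can destroy EF1 on a part (Example~\ref{exp:one}).

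Another line of work supplies several of our tools. Repeated maximum-weight matchings were used by Brustle et al.\ \cite{brustle20}, and the prices of a matching are those of Shapley and Shubik \cite{ss71}. Fixed-point arguments for envy-freeness go back to Varian \cite{varian74}. For indivisible items, they were recently applied to agents' weights by Igarashi and Meunier \cite{im25} and by Mahara \cite{mahara26}. Cookson et al.\ \cite{crds26} used lotteries in which different bundles draw from disjoint sets of items, so that each bundle can be rounded separately. Our Lemma~\ref{lem:sep} produces such lotteries from fractional matchings by the standard carrier argument \cite{bjorner95}. We choose helpers by a sum of coordinates modulo $n$, as in the usual colouring of Kuhn's triangulation \cite{kuhn60}.

\section{Model}\label{sec:model}

There are agents $[n]$, with $n\geq 2$, and indivisible items $[m]$. The items are partitioned into \emph{parts} $M_1,\ldots,M_T$. Agent $a$ has utility $u_a(o)\in\mathbb{R}$ for item $o$, and $u_a(X)=\sum_{o\in X}u_a(o)$. An item is a \emph{good} if all its utilities are non-negative, and a \emph{bad} if all are non-positive. An \emph{allocation} $A=(A_1,\ldots,A_n)$ is a partition of all items among the agents. We write $X+o$ for $X\cup\{o\}$.

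\section{Axiomatic properties}\label{sec:axioms}

\subsection{Envy-freeness}

\begin{definition}
An allocation $A$ is \emph{EF$[k,l]$ on $O\subseteq[m]$} if, for all $a,b\in[n]$, there are $X\subseteq A_a\cap O$ and $Y\subseteq A_b\cap O$ with $|X|\leq k$, $|Y|\leq l$ and
\[u_a((A_a\cap O)\setminus X)\geq u_a((A_b\cap O)\setminus Y).\]
It is \emph{EF$k$ on $O$} if the same holds with $|X|+|Y|\leq k$.
\end{definition}

If $O$ has only goods, then we may take $X=\emptyset$, so EF$[k,l]$ implies EF$l$. If $O$ has only bads, then EF$[k,l]$ implies EF$k$.

For a non-empty set $X$, let $u_a\up(X)$ and $u_a\dn(X)$ be the largest and the smallest value of $u_a(X\setminus\{o\})$ over $o\in X$. We say that $a$ \emph{accepts $X$ against $Y$} if $u_a\up(X)\geq u_a\dn(Y)$. This is the comparison that we use to prove EF$[1,1]$.

\subsection{Envy-freeness by parts}

A property holds \emph{on every part} if it holds on each $M_t$, and \emph{on the whole} if it holds on $[m]$. A natural plan is to divide the parts one after another, letting envious agents pick first and exchanging bundles along envy cycles. This plan fails.

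\begin{example}\label{exp:one}
Take two agents and the parts $\{1,2,3,4\}$, $\{5\}$, $\{6\}$ and $\{7\}$.
\begin{center}
\begin{tabular}{|c|cccc|c|c|c|}\hline
good & 1 & 2 & 3 & 4 & 5 & 6 & 7\\\hline
agent 1 & 1 & 1 & 0 & 0 & 1 & 5 & 5\\
agent 2 & 0 & 0 & 1 & 1 & 5 & 1 & 5\\\hline
\end{tabular}
\end{center}
After three parts, the plan may reach $(\{1,2,5\},\{3,4,6\})$. Each agent values her bundle at $3$ and the other bundle at $5$. Giving good 7 to either agent violates EF1 on the whole. Exchanging the bundles violates EF1 on the first part.\hfill$\diamond$
\end{example}

\section{General additive utilities}\label{sec:general}

This section gives the construction. It uses $d$ parameters per agent. We take $d=2$ in general, and $d=1$ in Section~\ref{sec:goods}, where all items are goods.

We pad the parts with items of zero utility, so that each has exactly $nR$ items for a common $R\geq2$. Deleting these items at the end preserves all guarantees. Let $K=TR$, and let $U\geq1$ bound every $|u_a(o)|$. Let $\gamma$ be the least positive number of the form $u_a(X)-u_a(Y)$, or $1$ if there is none. Put $\delta=\gamma/(9UK)$, and fix an integer $\Lambda$ with
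\begin{equation}\label{eq:Lambda}
\delta\Lambda\geq U\quad\text{and}\quad\delta(1+\delta)^\Lambda>2UK+\delta .
\end{equation}

\subsection{Positions, slots and bids}

Let $I=[n]\times[d]$. A parameter vector $\lambda\in[0,\Lambda]^I$ gives agent $a$ a weight, a threshold and shifted utilities:
\[w_a=(1+\delta)^{\lambda_{a,1}},\qquad\theta_a=\min\{U,\delta\lambda_{a,2}\},\qquad v_a(o)=\max\{0,u_a(o)+\theta_a\}.\]
If $d=1$, we put $\theta_a=0$. Note that $0\leq v_a(o)\leq2U$.

A \emph{position} is a triple $(a,t,r)$ of an agent, a part and a \emph{round} $r\in[R]$. Each position will receive one item of $M_t$. A \emph{slot} is a position together with a type, and there are two kinds of slots.
\begin{itemize}
\item A \emph{market slot} $s$ has a type $k\in\{0,\ldots,\Lambda\}^d$. Its bid $\bid_s(o)$ is $w_av_a(o)$, computed with $k$ in place of $(\lambda_{a,j})_{j\in[d]}$.
\item A \emph{helper slot} has as its type a \emph{level} in $\{1,\ldots,2n(nd\Lambda+1)\}$. Its bids are zero.
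\end{itemize}
The slots and their bids do not depend on $\lambda$. Each bid is a non-negative and non-decreasing function of the agent's utility.

We group the slots of a part into ordered \emph{stages}. The rounds come in increasing order. Each round begins with its \emph{market stage}, which contains all its market slots. It continues with one stage for each level, in \emph{decreasing} order of level.

\subsection{A schedule for the helpers}\label{subsec:schedule}

We now decide which slots are used at $\lambda$. For $N\in\mathbb{N}$, $j\in[N]$ and $\xi\geq0$, let
\[\sigma^N_j(\xi)=\lfloor\xi\rfloor+\min\bigl\{1,\max\{0,N(\xi-\lfloor\xi\rfloor)-(N-j)\}\bigr\}.\]
As $\xi$ moves to the next integer, these $N$ numbers follow it one at a time, starting with $j=N$. They are continuous in $\xi$, they lie in $[\lfloor\xi\rfloor,\lceil\xi\rceil]$, at most one of them is not an integer, and
\begin{equation}\label{eq:sweep}
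\lceil\sigma^N_j(\xi)\rceil\leq\lfloor\sigma^N_{j'}(\xi)\rfloor\quad\text{for }j<j'.
\end{equation}

Fix a part $t$, which we omit from the notation. For $i\in I$ and $j\in[5]$, let $\tau_{i,j}=\sigma^5_j(\sigma^T_t(\lambda_i))$. Define
\[\eta=\max_{i\in I}(\tau_{i,5}-\tau_{i,1}),\qquad\alpha=\sum_{i\in I}\tau_{i,2},\qquad\beta=\sum_{i\in I}\tau_{i,4}+2\eta,\]
and let $\alpha^-=\sigma^2_1(\alpha)$ and $\alpha^+=\sigma^2_2(\alpha)$. We have $0\leq\eta\leq1$ and $\alpha^-\leq\alpha\leq\beta$.

For an integer $\nu$, let $\langle\nu\rangle$ be the agent congruent to $\nu$ modulo $n$. She \emph{owns} the interval $[\nu-1,\nu]$. Let $\len_a(\xi)$ be the length of the portion of $[0,\xi]$ that $a$ owns. Put
\[h_a=\min\{1,\len_a(\beta)-\len_a(\alpha^-)\},\qquad\ell_a=2a+2n\,\len_a(\alpha^+).\]
The number $h_a$ measures how far $a$ has become a helper, and $\ell_a$ is her level. Informally, the helpers form a queue. Agents join it as $\beta$ grows. As $\alpha$ grows, the oldest helper first passes the others one by one, and then leaves.

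To position $(a,t,r)$ we attach the vector
\begin{equation}\label{eq:vector}
\Bigl(\sigma^R_r(h_a),\ \sigma^R_r(\ell_a),\ \bigl(\sigma^R_r(\tau_{(a,j),3})\bigr)_{j\in[d]}\Bigr).
\end{equation}
Add the same uniformly random number from $[0,1)$ to all its entries and round them down, obtaining $(h,\ell,k)$. The outcome is the market slot of type $k$ if $h=0$, and the helper slot of level $\ell$ if $h=1$. Let $\pi_s$ be the probability of slot $s$. It is continuous in $\lambda$. We call $s$ \emph{live} if $\pi_s>0$.

The number of live slots of a position is at most one plus the number of non-integer entries in \eqref{eq:vector}. In particular, it is at most five. Let $e$ be the number of live slots of the part minus $nR$.

The type of a live market slot $s$ of agent $a$ satisfies $k_j\in\{\lfloor\lambda_{a,j}\rfloor,\lceil\lambda_{a,j}\rceil\}$. Its weight is thus within a factor $1+\delta$ of $w_a$, and its threshold is within $\delta$ of $\theta_a$. Hence,
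\begin{equation}\label{eq:approx}
|\bid_s(o)/w_a-v_a(o)|\leq 2U\delta+\delta\leq3U\delta .
\end{equation}

We first show that no agent helps often.

\begin{lemma}\label{lem:load}
For every $\lambda$, each agent $a$ has $h_a>0$ in at most $3d$ parts.
\end{lemma}

\begin{myproof}
Let $L_t=\sum_i\lfloor\sigma^T_t(\lambda_i)\rfloor$ and $L'_t=\sum_i\lceil\sigma^T_t(\lambda_i)\rceil$. If $L_t=L'_t$, then $\eta=0$ and $\alpha^-=\beta$ in part $t$, so $h_a=0$. Consider the other parts. By \eqref{eq:sweep}, their non-empty sets $\{L_t+1,\ldots,L'_t\}$ are pairwise disjoint. These sets lie in $(\sum_i\lfloor\lambda_i\rfloor,\sum_i\lceil\lambda_i\rceil]$, which contains each residue modulo $n$ at most $d$ times.

In part $t$, we have $[\alpha^-,\beta]\subseteq[L_t,L'_t+2]$. So, $h_a>0$ implies that $a=\langle\nu\rangle$ for some $\nu\in\{L_t+1,\ldots,L'_t\}$, or that $a=\langle L'_t+1\rangle$, or that $a=\langle L'_t+2\rangle$. Each of these three events occurs for at most $d$ parts.
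\end{myproof}

We next show that there are enough helpers, except while the first one is joining. In that case, the live slots have a very simple form.

\begin{lemma}\label{lem:structure}
For every $\lambda$ and every part, there is a set $H$ of agents, possibly empty, such that $h_a>0$ for all $a\in H$ and one of the following holds.
\begin{enumerate}
\item[(A)] We have $e\leq|H|$, and all live slots of agents in $H$ are helper slots. The set $H$ splits into ordered \emph{blocks} of one or two agents. In each round, the live slots of agents outside $H$ are in earlier stages than those of $H$, and the live slots of a block are in earlier stages than those of all later blocks.
\item[(B)] We have $H=\{c\}$. In one round $r_0$, agent $c$ has one live market slot and one live helper slot. In each later round, she has a single live slot, which is a helper slot. Every other position has a single live slot, which is a market slot.
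\end{enumerate}
\end{lemma}

\begin{myproof}
Let $q=\lceil\alpha\rceil$ and $f=\langle q\rangle$. Then $\alpha^+\in(q-1,q]$. By the definition of the levels, agent $\langle\nu\rangle$ has level $2\nu$ for $q<\nu<q+n$, and $2q<\ell_f\leq2(q+n)$. Moreover, $\ell_f=2(q+n)$ iff $\alpha^+=q$.

\emph{Case 1: $\eta<1$.} For each $i$, either $\tau_{i,5}$ has not reached $\lfloor\sigma^T_t(\lambda_i)\rfloor+1$, or $\tau_{i,1}$ exceeds $\lfloor\sigma^T_t(\lambda_i)\rfloor$. By \eqref{eq:sweep}, the numbers $\tau_{i,2},\tau_{i,3},\tau_{i,4}$ are then the same integer. Hence, $\alpha=q$, $\beta=q+2\eta$, and only first entries in \eqref{eq:vector} can be non-integers.

If $2\eta<1$, then $h_{\langle q+1\rangle}=2\eta$ and all other $h_a$ are zero. Either $e=0$ and (A) holds with $H=\emptyset$, or (B) holds with $c=\langle q+1\rangle$. If $2\eta\geq1$, then $h_{\langle q+1\rangle}=1$, only $h_{\langle q+2\rangle}$ can be a non-integer, and $e\leq1$. Agent $\langle q+1\rangle$ has the smallest level, so (A) holds with $H=\{\langle q+1\rangle\}$.

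\emph{Case 2: $\eta=1$.} Let $\kappa$ be the number of $i\in I$ for which $\tau_{i,3}$ is not an integer. By \eqref{eq:sweep}, $\lfloor\tau_{i,4}\rfloor-\lceil\tau_{i,2}\rceil\geq\lceil\tau_{i,3}\rceil-\lfloor\tau_{i,3}\rfloor$. Summing over $i$ gives
\[\lfloor\beta\rfloor-q\geq\kappa+2 .\]
A non-integer $h_a$ requires $\beta$ or $\alpha^-$ to lie strictly inside an interval that $a$ owns. A non-integer $\ell_a$ requires this of $\alpha^+$. At most one of $\alpha^-$ and $\alpha^+$ is a non-integer. Finally, each non-integer $h_a$, $\ell_a$ or $\tau_{i,3}$ yields a non-integer entry of \eqref{eq:vector} in at most one round. Therefore, $e\leq\kappa+2$.

Suppose that $\lfloor\beta\rfloor-q\geq n$. Then all $h_a$ equal $1$. Only the levels affect the live slots, so $e\leq1$. We take $H=[n]$.

Suppose that $\lfloor\beta\rfloor-q<n$. The agents $\langle\nu\rangle$ with $q<\nu\leq\lfloor\beta\rfloor$ are distinct, differ from $f$ and have $h_a=1$. We put them in $H$, so $|H|\geq\kappa+2\geq e$. If $\ell_f\geq2\lfloor\beta\rfloor+1$, then the live levels are at most $2\lfloor\beta\rfloor$ inside $H$ and larger outside $H$. Otherwise, $\alpha^+<q$, which implies $\alpha^-=q-1$ and $h_f=1$. We then add $f$ to $H$. Now the live levels are at most $2\lfloor\beta\rfloor+1$ inside $H$ and larger outside $H$.

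It remains to form the blocks. The agents other than $f$ have distinct even levels. The live levels of $f$ lie in $\{\lfloor\ell_f\rfloor,\lceil\ell_f\rceil\}$, which contains at most one even number. If $f\in H$ and this number is the level of another member of $H$, then these two form a block. All other blocks are singletons. Ordering the blocks by decreasing level gives (A).
\end{myproof}

We call a live slot \emph{spare} if it is a helper slot of an agent in $H$ in round $R$. In both cases of Lemma~\ref{lem:structure}, at most $nR$ live slots are not spare, and these are in earlier stages than all spare slots.

\subsection{A greedy fractional division}\label{subsec:greedy}

Give slot $s$ the \emph{mass} $\mu_s=\min\{1,6\pi_s\}$. For a fixed part $t$, consider the non-negative matrices $z=(z_{s,o})$, indexed by its slots and its items, with
\[\textstyle\sum_o z_{s,o}\leq\mu_s\ \text{ for all }s,\qquad\sum_s z_{s,o}\leq1\ \text{ for all }o.\]
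We choose one such matrix lexicographically, stage by stage. Within a stage, we first maximize $\sum\bid_s(o)z_{s,o}$. Subject to this, we maximize $\sum(u_{a(s)}(o)+2U)z_{s,o}$, where $a(s)$ is the agent of $s$. Subject to this, we maximize the entries of the stage one by one in a fixed order. We say that an item \emph{survives} a stage if its entries in this stage and the earlier ones sum to less than $1$.

\begin{lemma}\label{lem:greedy}
The chosen matrix $z$ has the following properties.
\begin{enumerate}
\item[(a)] It is continuous in $\lambda$, and its support is a forest in the bipartite graph of slots and items.
\item[(b)] If $z_{s,o}>0$ and $o'$ survives the stage of $s$, then $u_{a(s)}(o)\geq u_{a(s)}(o')$.
\item[(c)] Every live slot $s$ that is not spare has $\sum_oz_{s,o}=\mu_s$.
\item[(d)] If all masses up to some stage are $0$ or $1$, then so are all entries up to this stage.
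\end{enumerate}
\end{lemma}

\begin{myproof}
(a) For a fixed constraint matrix, a non-empty polyhedron depends continuously, in the Hausdorff distance, on the right-hand side \cite{hoffman52}. So, the optimal value of the first objective is continuous in $\mu$. The optimal face is again a polyhedron with a fixed constraint matrix and a continuous right-hand side. Repeating this for all objectives shows that $z$ is continuous. A unique lexicographic optimum is a vertex. A cycle in the support would let us add and subtract a small amount alternately along it, in either direction, which is impossible at a vertex.

(b) Otherwise, move a little of row $s$ from $o$ to $o'$, and set the later stages to zero. The first objective of the stage does not fall and the second one rises.

(c) If row $s$ is not full, then no item survives its stage, since adding a surviving item would improve the objectives in the same way. So, all $nR$ items are used up by at most $nR$ slots, each taking at most $1$ and one taking less. This is impossible.

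(d) The restriction of $z$ to these stages is a lexicographic optimum over a bipartite matching polytope, whose vertices are integral.
\end{myproof}

Let $\bar p=2U(1+\delta)^\Lambda$, which bounds all bids. Prices $p_{t,r}:M_t\to[0,\bar p]$, one function for each part and round, are \emph{supporting at $\lambda$} if the following two conditions hold for each market stage $(t,r)$:
\begin{enumerate}
\item[(P1)] if $s$ is in this stage and $z_{s,o}>0$, then for all $o'\in M_t$,
\[\bid_s(o)-p_{t,r}(o)\geq\max\{0,\ \bid_s(o')-p_{t,r}(o')\};\]
\item[(P2)] if $o$ survives this stage, then $p_{t,r}(o)=0$.
\end{enumerate}
Non-negative prices with (P1) and (P2) exist by complementary slackness for the first objective of the stage. Lowering any price above $\bar p$ to $\bar p$ preserves both conditions. Thus, the supporting prices form a non-empty convex set.

This set has a closed graph as a function of $\lambda$. Indeed, by continuity, an entry that is positive at $\lambda$ is positive near $\lambda$, and an item that survives at $\lambda$ survives near $\lambda$. So, the conditions at $\lambda$ are limits of conditions at nearby points.

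\subsection{Lotteries without conflicts}\label{subsec:sep}

In $z$, several slots may share an item. We remove this sharing in a continuous way.

\begin{lemma}\label{lem:sep}
Fix finite sets of rows and columns. Let $F$ be the set of non-negative matrices with row sums $1$ and column sums at most $1$ whose support is a forest. There is a continuous map $\psi$ on $F$ such that $\psi(z)$ is non-negative, has row sums $1$, has its support within that of $z$, and has at most one positive entry in each column.
\end{lemma}

\begin{myproof}
For a bipartite graph $G$ of rows and columns, let $D(G)$ be the set of non-negative matrices with row sums $1$, support in $G$ and at most one positive entry in each column.

\emph{Step 1: If $G$ is a forest with a matching that covers the rows, then $D(G)$ is non-empty and contractible.} We use induction on the number of rows. With no rows, $D(G)$ is a point. Otherwise, $G$ has an edge $(s,o)$ with an endpoint that is a leaf. Let $D'$ consist of the matrices in $D(G)$ whose entry $(s,o)$ is $1$. If $s$ is a leaf, then $D(G)=D'$. If $o$ is a leaf, then no other row can use $o$, so moving row $s$ linearly onto $o$ is a deformation retraction of $D(G)$ onto $D'$. In both cases, $D'$ is a copy of $D(G-s-o)$, and the matching covers the other rows without using $o$. The induction hypothesis applies.

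\emph{Step 2: Construction of $\psi$.} The set $F$ is a union of faces of the polytope given by the non-negativity, row and column constraints. For such a face $\Phi$, let $G_\Phi$ be the common support of its relative interior points. This is a forest, and it has a matching that covers the rows by Hall's theorem. If $\Phi'$ is a face of $\Phi$, then $D(G_{\Phi'})\subseteq D(G_\Phi)$.

We define $\psi$ by induction on the dimension, mapping each $\Phi$ into $D(G_\Phi)$. A vertex is mapped to any point of this set. For a larger face, the boundary is already mapped into $D(G_\Phi)$. As this set is contractible, the map extends continuously to $\Phi$. Every $z\in F$ is in the relative interior of one face, so $\psi(z)$ is as required.
\end{myproof}

For each part, append to $z$ one private column per slot, holding $1-\sum_oz_{s,o}$. The new columns have degree at most one, so the support remains a forest. We apply $\psi$ to this matrix.

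Each position now has a lottery. It first draws one of its slots $s$ with probability proportional to $\max\{0,\pi_s-1/6\}$. This is well defined, since some slot has $\pi_s\geq1/5$. It then draws a column according to row $s$ of $\psi(z)$. All probabilities are continuous in $\lambda$.

An \emph{option} is a pair of a slot and a column that has positive probability. A \emph{selection} chooses one option for every position, in an arbitrary way. A selected slot has mass $1$. If it is not spare, then by Lemma~\ref{lem:greedy}(c) its column is an item $o$ with $z_{s,o}>0$. By Lemma~\ref{lem:sep}, different positions never select the same item. The \emph{payment} of an option of $(a,t,r)$ is $p_{t,r}(o)$ if it is a market slot with item $o$, and zero if it is a helper slot.

\subsection{Algorithm for EF$[1,1]$ on every part}\label{subsec:parts}

We now turn any selection into a division of a part. Fix the part, and let $x_{a,r}$ be the item that $a$ selected in round $r$, provided that her slot is not spare. Let $B_a=\{x_{a,1},\ldots,x_{a,R-1}\}$. The items that are not of the form $x_{a,r}$ make up the \emph{pool}. There is exactly one pool item for each selected spare slot.

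In case (A) of Lemma~\ref{lem:structure}, the helpers share the pool by Algorithm~\ref{alg:pool}. The blocks pick in reverse order, and the two agents of a block may exchange their bundles. An item leaves the pool once it is received.

\begin{algorithm}
\caption{Share-Pool}\label{alg:pool}
\begin{algorithmic}[1]
\For{each block, from the last to the first}
\If{the block is $\{a\}$}
\State $a$ receives $B_a$ and a favourite pool item\label{ln:single}
\ElsIf{the block is $\{a,b\}$ and they can choose distinct favourite pool items}
\State they receive these items, together with $B_a$ and $B_b$ respectively\label{ln:distinct}
\Else
\State $g\gets$ the common favourite of $a$ and $b$ in the pool
\State $g_a,g_b\gets$ favourites of $a$ and of $b$ among the other pool items
\If{$u_a\up(B_a+g_a)\geq u_a(B_b)$}
\State $a$ receives $B_a+g_a$ and $b$ receives $B_b+g$\label{ln:a}
\ElsIf{$u_b\up(B_b+g_b)\geq u_b(B_a)$}
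\State $b$ receives $B_b+g_b$ and $a$ receives $B_a+g$\label{ln:b}
\Else
\State $a$ receives $B_b+g$ and $b$ receives $B_a+g_b$\label{ln:swap}
\EndIf
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:part}
Fix $\lambda$, supporting prices, a selection and a part $t$. The items of $M_t$ can be distributed, one item $y_{a,r}$ to each position $(a,t,r)$, such that the following hold for all $a\neq b$.
\begin{enumerate}
\item[(i)] Agent $a$ accepts her $R$ items against those of $b$.
\item[(ii)] If $a$ selected a market slot in round $r$, then $y_{a,r}=x_{a,r}$.
\item[(iii)] The payment at $(a,t,r)$ equals $p_{t,r}(y_{a,r})$, unless $a\in H$ and $r=R$.
\item[(iv)] If $a$ selected helper slots in some rounds, then she accepts her items of these rounds against the items of $b$ in the same rounds.
\end{enumerate}
\end{lemma}

\begin{myproof}
An item selected in some stage survives all earlier stages. By Lemma~\ref{lem:greedy}(b), whenever the items are defined,
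\begin{align}
u_a(x_{a,r})&\geq u_a(x_{b,r+1})&&\text{for all }a,b,\label{eq:shift}\\
u_a(x_{a,r})&\geq u_a(x_{b,r})&&\text{if the slot of $a$ is in an earlier stage than that of $b$.}\label{eq:same}
\end{align}
An agent without a selected spare slot keeps her items. In case (A), we run Algorithm~\ref{alg:pool}. In case (B), agent $c$ keeps her items and receives the pool item, if there is one. Each $x_{a,r}$ stays in round $r$, and pool items go to round $R$.

Property (ii) holds because only agents without market slots exchange bundles. An item selected by a helper slot in round $r$ survives the market stage of that round, so its price is zero by (P2). This gives (iii).

\smallskip\noindent{\bf Property (i), case (A).} Algorithm~\ref{alg:pool} exchanges bundles only in line~\ref{ln:swap}. There, $u_a(B_b)>u_a\up(B_a+g_a)\geq u_a(B_a)$, and symmetrically for $b$. So, every agent $a$ values her first $R-1$ final items at $u_a(B_a)$ or more.

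If $b\notin H$, then \eqref{eq:shift} shows that $u_a(B_a)$ is at least the value of the items of $b$ other than $x_{b,1}$. If $b\in H$, and $a$ is outside $H$ or in an earlier block than $b$, then \eqref{eq:same} shows that $u_a(B_a)$ is at least the value of the items of $b$ other than her pool item. In both situations, $a$ accepts.

It remains to compare $a\in H$ with her partner and with the earlier blocks, which pick after her. By \eqref{eq:shift}, $u_a\up(B_a)\geq u_a\dn(B_c)$ for every agent $c$. So, for pool items $o,o'$ with $u_a(o)\geq u_a(o')$,
\begin{equation}\label{eq:extend}
u_a\up(B_a+o)\geq u_a\up(B_a)+u_a(o)\geq u_a\dn(B_c)+u_a(o')\geq u_a\dn(B_c+o').
\end{equation}
This settles every agent who keeps her bundle and receives a favourite pool item, and in particular lines~\ref{ln:single} and~\ref{ln:distinct}.

In line~\ref{ln:a}, agent $a$ accepts against $b$ because $u_a(B_b)\geq u_a\dn(B_b+g)$. She accepts against the earlier blocks by \eqref{eq:extend}, because $g$ has left the pool. Line~\ref{ln:b} is symmetric.

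In line~\ref{ln:swap}, agent $a$ values her new bundle without its pool item at more than $u_a\up(B_a+g_a)$. This number is at least $u_a(B_a)\geq u_a\dn(B_a+g_b)$, so she accepts against $b$. By \eqref{eq:extend}, it is also at least $u_a\dn(B_c+o')$ for every pool item $o'\neq g$, so she accepts against the earlier blocks. The argument for $b$ is the same.

\smallskip\noindent{\bf Property (i), case (B).} By \eqref{eq:shift}, everyone accepts against any agent who has no pool item. So, suppose that $c$ receives a pool item $g$, and let $a\neq c$. Let $r^*\in\{r_0,r_0+1\}$ be the first round in which $c$ selected a helper slot. By \eqref{eq:same},
\[u_a(x_{a,r})\geq u_a(x_{c,r})\quad\text{for }r^*\leq r<R.\]
If $r^*=1$, then we remove $x_{a,R}$ and $g$, and we are done.

Let $r^*>1$. Every live slot up to the market stage of round $r^*-1$ is selected, and so has mass $1$. By Lemma~\ref{lem:greedy}(d), each of these slots uses only its selected item. Hence, $g$ survives that stage, and $u_a(x_{a,r^*-1})\geq u_a(g)$. Also, $u_a(x_{a,r})\geq u_a(x_{c,r+1})$ for $r\leq r^*-2$, by \eqref{eq:shift}. Adding these inequalities shows that $a$ accepts after removing $x_{a,R}$ and $x_{c,1}$.

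\smallskip\noindent{\bf Property (iv).} By \eqref{eq:sweep}, the rounds in which $a$ selected helper slots are $r^*,\ldots,R$ for some $r^*$. If case (A) holds and $a\in H$, then $r^*=1$ and (iv) is (i). Otherwise, $y_{a,r}=x_{a,r}$ for $r<R$. If $b\notin H$, then we remove $y_{a,R}$ and $y_{b,r^*}$, and use \eqref{eq:shift}. If $b\in H$, then case (A) holds, since in case (B) only $c$ has helper slots. We then remove $y_{a,R}$ and $y_{b,R}$, and use \eqref{eq:same}.
\end{myproof}

\subsection{Balancing the payments}\label{subsec:balance}

Every selection is fair on every part. We now choose one that is also fair on the whole. The weights will balance the payments. The threshold of an agent will make her hold a bounded number of items that she dislikes by more than this threshold. To count such items continuously, let
\[\varphi_a(o)=\min\bigl\{1,\max\{0,(-u_a(o)-\theta_a)/\delta\}\bigr\}.\]
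The \emph{count} of an option of agent $a$ is $\varphi_a(o)$ if it is a market slot with item $o$, and zero otherwise. Let $P_a$ and $C_a$ be the expected total payment and the expected total count over her $K$ lotteries. Both are continuous in $\lambda$ and the prices.

\begin{lemma}\label{lem:fixed}
There are $\lambda$ and supporting prices for which $P_a+\delta w_a$ is the same for all agents. If $d=2$, they can be chosen so that, in addition, each agent has $C_a\leq9.5$, with equality if $\theta_a>0$.
\end{lemma}

\begin{myproof}
Let $Q_a=P_a+\delta w_a$, and let $\bar Q$ be the average of these numbers. Consider all pairs $(\lambda,p)$ with $\lambda\in[0,\Lambda]^I$ and prices in $[0,\bar p]$. Map such a pair to the set of pairs $(\lambda',p')$ in which $p'$ is supporting at $\lambda$ and
\[\lambda'_{a,1}=\lambda_{a,1}+\bar Q-Q_a,\qquad\lambda'_{a,2}=\lambda_{a,2}+C_a-9.5,\]
both truncated to $[0,\Lambda]$. The second rule is absent if $d=1$. This correspondence on a compact convex set has non-empty convex values and a closed graph. By Kakutani's theorem \cite{kakutani41}, it has a fixed point.

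Suppose that $Q_a<\bar Q<Q_b$ at this point. Then $\lambda_{a,1}=\Lambda$ and $\lambda_{b,1}=0$. All live slots of $b$ bid at most $2U$, so $P_b\leq2UK$ by (P1). By \eqref{eq:Lambda}, $Q_b\leq2UK+\delta<\delta w_a\leq Q_a$, a contradiction.

Let $d=2$. If $C_a>9.5$, then $\lambda_{a,2}=\Lambda$. This gives $\theta_a=U$ and $C_a=0$, a contradiction. If $C_a<9.5$, then $\lambda_{a,2}=0$ and so $\theta_a=0$.
\end{myproof}

\begin{theorem}\label{thm:mixed}
With additive utilities of any sign, and for any partition of the items, there is an allocation that is EF$[1,1]$ on every part and EF$[17,14]$ on the whole.
\end{theorem}

\begin{myproof}
Let $d=2$, and take $\lambda$ and prices from Lemma~\ref{lem:fixed}. We keep the letter $d$ in Steps 1--3, which are also valid for $d=1$.

\emph{Step 1: The selection.} Fix an agent $a$. Consider all ways to put a distribution on the options of each of her $K$ positions such that the expected total payment is $P_a$ and, if $d=2$, the expected total count is $C_a$. These form a non-empty polytope, defined by non-negativity and $K+d$ equations. Take a vertex. It has at most $K+d$ positive entries, so at most $d$ positions use more than one option. Call these positions \emph{loose}.

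At each position, select an option of largest payment among those that the vertex uses. Payments are non-negative and counts lie in $[0,1]$. Therefore:
\begin{itemize}
\item the total payment of $a$ is at least $P_a$;
\item her total payment outside her loose positions is at most $P_a$;
\item if $d=2$, her total count differs from $C_a$ by at most $2$.
\end{itemize}
We do this for every agent, and apply Lemma~\ref{lem:part} to every part. Write $y_{a,t,r}$ for the item of position $(a,t,r)$. By Lemma~\ref{lem:part}(i), the resulting allocation is EF$[1,1]$ on every part.

Now fix agents $a\neq b$. Let $\Pi$ be the set of pairs $(t,r)$ at which $a$ selected a market slot.

\emph{Step 2: The pairs outside $\Pi$.} By Lemma~\ref{lem:load}, these pairs lie in at most $3d$ parts. By Lemma~\ref{lem:part}(iv), removing at most $3d$ items of $a$ and $3d$ items of $b$ eliminates the envy of $a$ over the items at these pairs.

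\emph{Step 3: The pairs in $\Pi$.} Let $E\subseteq\Pi$ consist of the pairs that are loose for $b$, and the pairs $(t,R)$ for which $b$ is in the set $H$ of part $t$. By Lemma~\ref{lem:load}, $|E|\leq4d$.

For $j=(t,r)\in\Pi$, let $\bid_j$ be the bid of the slot that $a$ selected. By Lemma~\ref{lem:part}(ii) and (P1), the number $\bid_j(y_{a,j})-p_j(y_{a,j})$ is at least zero, and at least $\bid_j(y_{b,j})-p_j(y_{b,j})$. We use the first bound on $E$ and the second on $\Pi\setminus E$. With Lemma~\ref{lem:part}(iii), Step 1 and Lemma~\ref{lem:fixed}, this gives
\begin{align*}
\sum_{j\in\Pi}\bid_j(y_{a,j})-\sum_{j\in\Pi\setminus E}\bid_j(y_{b,j})
&\geq\sum_{j\in\Pi}p_j(y_{a,j})-\sum_{j\in\Pi\setminus E}p_j(y_{b,j})\\
&\geq P_a-P_b=\delta(w_b-w_a)\geq-\delta w_a .
\end{align*}
Dividing by $w_a$ and applying \eqref{eq:approx} to at most $2K$ terms, we obtain
\begin{equation}\label{eq:main}
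\sum_{j\in\Pi}v_a(y_{a,j})-\sum_{j\in\Pi\setminus E}v_a(y_{b,j})\geq-\delta-6UK\delta .
\end{equation}

\emph{Step 4: The true utilities.} The total count of $a$ is $\sum_{j\in\Pi}\varphi_a(y_{a,j})\leq11.5$. So, at most $11$ pairs $j\in\Pi$ have $\varphi_a(y_{a,j})=1$. Put these pairs in a set $S$. If $\theta_a>0$, then the total count is at least $7.5$, so at least $8$ pairs have $\varphi_a(y_{a,j})>0$. In that case, add such pairs to $S$ until $|S|\geq8$. As $|E|\leq8$, in either case
\[|S|\leq11\quad\text{and}\quad(|S|-|E|)\,\theta_a\geq0 .\]

For $j\in S$, we have $u_a(y_{a,j})<-\theta_a$, and so $v_a(y_{a,j})=0$. For $j\in\Pi\setminus S$, we have $u_a(y_{a,j})+\theta_a>-\delta$, and so $v_a(y_{a,j})\leq u_a(y_{a,j})+\theta_a+\delta$. For every item, $v_a(o)\geq u_a(o)+\theta_a$.

Let $X=\{y_{a,j}:j\in\Pi\setminus S\}$ and $Y=\{y_{b,j}:j\in\Pi\setminus E\}$. Substituting these bounds in \eqref{eq:main} gives
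\[u_a(X)-u_a(Y)\geq(|S|-|E|)\,\theta_a-K\delta-\delta-6UK\delta\geq-8UK\delta>-\gamma .\]
By the definition of $\gamma$, it follows that $u_a(X)\geq u_a(Y)$.

Together with Step 2, we have removed at most $11+6=17$ items of $a$ and at most $8+6=14$ items of $b$.
\end{myproof}

\section{Goods and bads}\label{sec:goods}

With goods, thresholds are not needed. This halves the number of parts in which an agent helps.

\begin{theorem}\label{thm:goods}
With additive utilities for goods, and for any partition of the goods, there is an allocation that is EF1 on every part and EF7 on the whole.
\end{theorem}

\begin{myproof}
Let $d=1$, so that $\theta_a=0$ and $v_a=u_a$. Follow Steps 1--3 in the proof of Theorem~\ref{thm:mixed}. The allocation is EF$[1,1]$, and hence EF1, on every part.

Fix $a\neq b$. The left-hand side of \eqref{eq:main} is now a difference of two bundle utilities of $a$. It exceeds $-\gamma$, so it is non-negative. Thus, removing $|E|\leq4$ goods of $b$ eliminates the envy over $\Pi$. By Step 2, removing at most $3$ more goods of $b$ eliminates the envy outside $\Pi$. No good of $a$ needs to be removed.
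\end{myproof}

In the language of \cite{ces25}, every instance has an allocation that is EF1 per day and EF7 overall.

Theorem~\ref{thm:mixed} also covers bads, and any subdivision of the goods and of the bads into further parts. The next statement follows from it by the implications in Section~\ref{sec:axioms}.

\begin{corollary}\label{cor:bads}
With additive utilities, suppose that every part has only goods or only bads. Then some allocation is EF1 on every part and EF31 on the whole. If all items are bads, then some allocation is EF1 on every part and EF17 on the whole.
\end{corollary}

\section{Future work}\label{sec:future}

\subsection{Exact guarantees}

The main open question is whether EF7 in Theorem~\ref{thm:goods} can be replaced by EF1. We know of no counterexample. Our seven goods have three sources: one comes from rounding the payments, three from the parts in which the envious agent helps, and three from the parts in which the envied agent helps. A better schedule might lower the last two numbers, but EF1 seems to need a further idea.

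A second question concerns parts in which an agent sees both positive and negative utilities. There, we prove EF$[1,1]$ rather than EF1. One obstacle is that a helper may have to take a pool item that she dislikes and others like.

\subsection{Efficient algorithms}

Algorithm~\ref{alg:pool} is greedy, but the selection to which we apply it comes from a fixed point. It would be useful to compute in polynomial time an allocation of goods that is EF1 on every part and has constant envy on the whole.

\section{Conclusion}\label{sec:conclusion}

We considered additive mixed manna that must be divided fairly on each of many parts and on the whole. For any number of agents and any partition, all items can be allocated so that every part is EF$[1,1]$ and the whole is EF$[17,14]$. With only goods, this becomes EF1 on every part and EF7 on the whole. With only bads, it becomes EF1 and EF17. The main tool is a continuous schedule that spreads the items left over by a price mechanism evenly among the agents, while keeping every part fair.

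\end{document}
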